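\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\diag}{\mathrm{diag}}
\begin{document}

\title{Wild invariant cones of uncontrollable bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how complicated the invariant cones of $\dot x=Ax+uBx$, $u\in\R$, must be when $A$ and $B$ generate $\mathfrak{sl}(d,\R)$. For all $d\geq4$ and $1\leq k\leq d-1$ we construct a system that has invariant cones only in the $k$-fold exterior product, none of them definable in an o-minimal structure. This cannot happen for $d\leq3$. Moreover, for independent Gaussian $A$ and $B$ conditioned on uncontrollability, the probability that some invariant cone or trap is definable decays faster than every exponential in $d$.
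\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 93B05, 22E46, 03C64, 60B20

\section{Introduction}

This paper concerns the sets that witness the uncontrollability of a bilinear system
\begin{equation}
\dot x=Ax+uBx,\qquad x\in\R^d\setminus\{0\},\quad u\in\R, \label{sys}
\end{equation}
under the rank condition that $A$ and $B$ generate $\mathfrak{sl}(d,\R)$. The most direct witness is a \textbf{trap}, that is, a nonempty proper invariant subset of $\R^d\setminus\{0\}$. Sachkov \cite{Sa} looked for traps among orthants, and Do Rocio, San Martin and Santana \cite{RSS} among convex cones. Castelani, Cossich, Santana and Viscovini \cite{CCSV} then proved that (\ref{sys}) is uncontrollable exactly when it has an invariant cone in $\bigwedge^k\R^d$ for some $k\in\{1,\ldots,d-1\}$. The degrees $k$ that occur form the flag type $\Theta(S)$ of the system semigroup $S$. They also gave an example with $d=4$ and $\Theta(S)=\{2\}$, in which the cone is an orthant.

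To make this criterion easier to apply, one would like to discard some degrees, or to search only among cones with a simple description. We show that neither is possible for $d\geq4$, even for a very wide notion of simplicity. Call a set \textbf{tame} if it is definable in some o-minimal expansion of the real field. This covers polyhedral and semialgebraic cones, cones over compact subanalytic sets, and sets defined by finitely many inequalities in polynomials, real powers, exponentials and logarithms. By a \textbf{certificate} we mean a trap or an invariant cone in some $\bigwedge^k\R^d$, $1\le k\le d-1$. A system is \textbf{wild} if it satisfies the rank condition, is uncontrollable, and has no tame certificate.

Our first result (Theorem \ref{main1}) gives a wild system with rational entries and $\Theta(S)=\{k\}$ for every $d\geq4$ and every $k$. For $k=1$ and $k=d-1$ such systems fill an open set of pairs $(A,B)$. The bound on $d$ is sharp, since for $d\leq3$ all invariant cones are tame.

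Our second result (Theorem \ref{main2}) says that in high dimension wildness is the rule among uncontrollable Gaussian systems. If $A$ and $B$ are independent standard Gaussian elements of $\mathfrak{sl}(d,\R)$, then, with an absolute constant $C_0$,
\[
\mathbb P(\text{uncontrollable})\geq e^{-C_0d},\qquad
\lim_{d\to\infty}\frac1d\log\mathbb P(\text{a tame certificate exists})=-\infty .
\]

The closest earlier lower bounds that we know concern narrower classes of sets. Ahmadi and Jungers \cite{AJ} showed that polynomial and polytopic Lyapunov functions of stable switched systems may need arbitrarily large degree or number of facets. Grussler and Rantzer \cite[Proposition 3]{GR} gave externally positive linear systems whose only certifying cone is neither polyhedral nor quadratic. Almagor, Kelmendi, Ouaknine and Worrell \cite[Theorem 3.6]{AKOW} proved that a tame invariant set of a single linear flow eventually contains the translates of an orbit by the torus of the flow. Our Proposition \ref{tame} is a version of their principle for stabilizers (compare also \cite{PPS}). In \cite{GR} and \cite{AKOW} the invariant set must contain a prescribed point and avoid a prescribed set. Here nothing is prescribed, and all certificates in all degrees must be excluded at once.

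The paper is organized as follows. Section 2 contains the known facts that we use, and Section 3 the consequences of tameness. In Section 4 we construct the wild systems. In Section 5 we treat Gaussian systems, by reducing a cone of degree $k$ to one of degree $1$ and confronting it with the non-orthogonality of the eigenplanes of $B$. The last section deals with symmetric systems and Sachkov's conjecture on orthants.

\section{Preliminaries}

Here we fix the notation and state the results taken from the literature. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Matrices in $\mathfrak{gl}(d,\R)$ act on $\bigwedge^k\R^d$ as derivations. A \textbf{cone} is a closed convex cone other than $\{0\}$ and the whole space. It is pointed if it contains no line, and generating if it has interior points.

The semigroup $S$ of (\ref{sys}) is generated by the matrices $e^{t(A+uB)}$, $t\geq0$, $u\in\R$. It is connected, and it has nonempty interior under the rank condition.

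\begin{itemize}
\item[(P1)] Let $S\subset\mathrm{Sl}(d,\R)$ be any connected semigroup with nonempty interior and let $1\leq k\leq d-1$. Every $S$-invariant cone in $\bigwedge^k\R^d$ is pointed and generating, and one exists if and only if $k\in\Theta(S)$. Furthermore, $\Theta(S)=\emptyset$ if and only if $S=\mathrm{Sl}(d,\R)$, if and only if $S$ is transitive on $\R^d\setminus\{0\}$ (\cite[Sections 3 and 4]{CCSV}, \cite{RSS,ST}).
\end{itemize}

For a closed set $W\subset\bigwedge^k\R^d$ put
\[
\cL(W)=\{X\in\mathfrak{gl}(d,\R);\ e^{tX}W\subset W\text{ for all }t\geq0\}.
\]
This set is closed under limits and nonnegative combinations, and under conjugation by any $g$ with $gW=W$. Hence $W$ is invariant for (\ref{sys}) if and only if $A,\pm B\in\cL(W)$. If $W$ is a cone, $\cL(W)$ contains the scalar matrices. We therefore allow $A,B\in\mathfrak{gl}(d,\R)$, and \emph{the system $(A,B)$ always means the system of their traceless parts}.

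The Hodge star intertwines, up to adding a scalar, the action of $X$ on $\bigwedge^k\R^d$ with that of $-X^\top$ on $\bigwedge^{d-k}\R^d$. We refer to this as \textbf{duality}. We also need the Perron--Frobenius theorem for cones and some standard properties of tame sets.

\begin{itemize}
\item[(P2)] If $e^{tY}$, $t\geq0$, preserves a pointed generating cone, then the largest real part of the eigenvalues of $Y$ is itself an eigenvalue. It has a right eigenvector in the cone and a left eigenvector in the dual cone \cite{SV}.
\item[(P3)] The sets definable in an o-minimal structure include the semialgebraic sets and are closed under first order definitions. Each has finitely many connected components and, if nonempty, has nonempty interior in its closure \cite{vdD}. The structure $\R_{\exp}$ generated by the real exponential is o-minimal \cite{Wi}.
\end{itemize}

A \textbf{Gaussian matrix} is a $d\times d$ matrix $B$ with independent real $N(0,1)$ entries. Let $\mathcal D=\{\zeta\in\mathbb C;\ |\zeta|<1,\ \mathrm{Im}\,\zeta>1/2\}$.

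\begin{itemize}
\item[(G1)] $\mathbb P(\|B\|>M\sqrt d)\leq e^{-(M-2)^2d/2}$ for $M\geq2$ \cite{DS}.
\item[(G2)] For some $c>0$ and all large $d$, at least $d/10$ eigenvalues of $B$ lie in $\sqrt d\,\mathcal D$, except with probability $e^{-cd^2}$. This follows from the large deviation principle of \cite{BZ}, since the circular law gives the open set $\mathcal D$ mass greater than $0.19$.
\item[(G3)] Order the real eigenvalues and the conjugate pairs by any measurable rule depending only on the spectrum. In an orthonormal basis chosen as a measurable function of the corresponding invariant flag, $B$ is block upper triangular with blocks of size $1$ or $2$. Given the diagonal blocks, the entries above them are independent $N(0,1)$ variables. Indeed, the Jacobian of the real Schur decomposition depends only on the diagonal blocks \cite{Ed}.
\end{itemize}

Probabilities of events not known to be measurable are outer probabilities.

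\section{Tame cones in the $k$-fold exterior product}

In this section we show that a tame certificate forces extra symmetry. We begin with two elementary lemmas.

Order the eigenvalues $\lambda_1,\ldots,\lambda_d$ of a matrix $X$ by decreasing real part. We say that $X$ \textbf{rotates at $j$} if $\lambda_{j+1}=\overline{\lambda_j}\notin\R$ and no other $\lambda_i$ has the same real part as these two. This is an open condition on $X$.

\begin{lemma}\label{rot}
If $X$ rotates at $j$, then $X\notin\cL(W)$ for every pointed generating cone $W\subset\bigwedge^j\R^d$.
\end{lemma}

\begin{proof}
The eigenvalues of $X$ on $\bigwedge^j\R^d$ with largest real part are $\lambda_1+\cdots+\lambda_j$ and its conjugate. They are not real, so (P2) applies.
\end{proof}

\begin{lemma}\label{rank}
If $B$ is not scalar, the rank condition holds for all $A$ in a nonempty Zariski open set.
\end{lemma}

\begin{proof}
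The condition is Zariski open, so one $A$ suffices. Each off-diagonal entry of $g^{-1}Bg$ is a nonzero rational function of $g$. Hence in some basis all off-diagonal entries of $B$ are nonzero. In this basis take $A=\diag(a_1,\ldots,a_d)$ with distinct differences $a_i-a_j$, $i\neq j$. The generated algebra contains the components of $B$ in the eigenspaces of $\mathrm{ad}A$, hence all elementary matrices $E_{ij}$ with $i\neq j$.
\end{proof}

Suppose that $B$ is diagonalizable over $\mathbb C$. Write $B=H+K$, where $H$ and $K$ are obtained by replacing each eigenvalue $z$ of $B$ by $\mathrm{Re}\,z$ and by $i\,\mathrm{Im}\,z$, respectively. Split $\R^d$ into irreducible $B$-invariant lines and planes, and identify each plane with $\mathbb C$ so that $B$ acts on it as a complex scalar. Let $T$ be the torus that acts by an arbitrary unit complex number on each plane and trivially on the lines.

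\begin{proposition}\label{tame}
Assume the rank condition, and let $B$ be diagonalizable over $\mathbb C$. If there is a tame certificate, then for some $k\in\{1,\ldots,d-1\}$ there is a pointed generating cone $W\subset\bigwedge^k\R^d$ with $A,\pm H,\pm K\in\cL(W)$.
\end{proposition}

\begin{proof}
Take $A$ and $B$ traceless, and let $\mathcal C$ be the closure of the certificate. Let $G_+$ be the group acting by a positive scalar on each line and plane. It is isomorphic to a vector group, and $G_+T\cong G_+\times T$ is semialgebraic. So
\[
\Gamma=\{g\in G_+T;\ g\mathcal C=\mathcal C\}
\]
is a closed tame subgroup, and it contains $e^{sB}=e^{sH}e^{sK}$ for all $s\in\R$.

The closed subgroup $\Gamma_0=\Gamma\cap G_+$ has finitely many components, so it is a vector subgroup. The projection of $\Gamma$ to $T$ is a subgroup with nonempty interior in its closure, so it is closed. Thus $\Gamma/\Gamma_0$ is compact, and its image in the vector group $G_+/\Gamma_0$ is trivial. This gives $e^{sH}\in\Gamma$, and then $e^{sK}\in\Gamma$.

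The semigroup generated by $S$, $e^{\R H}$ and $e^{\R K}$ is connected, has nonempty interior and preserves $\mathcal C$. By (P1) it remains to see that $\mathrm{Sl}(d,\R)$ does not preserve $\mathcal C$. For a cone this is part of (P1). A trap with $\mathrm{Sl}(d,\R)$-invariant closure would be dense. It would then meet the open set $(\mathrm{int}S)^{-1}x$, and hence contain $x$, for every $x\neq0$. This is impossible.
\end{proof}

In low dimension tameness is automatic.

\begin{proposition}\label{low}
If $d\leq3$ and the rank condition holds, then every invariant cone in $\bigwedge^k\R^d$ is definable in $\R_{\exp}$. In particular, the system is not wild.
\end{proposition}

\begin{proof}
For $d=2$ the cones are sectors. For $d=3$ and $k=1,2$, the matrix $B$ acts on a three-dimensional space as a nonzero traceless operator. The boundary of the cone gives a closed convex curve $\gamma$ in the projective plane, invariant under $e^{\R B}$.

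If $B$ has non-real eigenvalues, then (P2) applied to $\pm B$ shows that all real parts vanish. So $\gamma$ is a conic. Otherwise the orbits are parametrized by polynomials and real exponentials. The fixed set of the flow consists of finitely many points and at most one line, so it meets $\gamma$ in finitely many points and at most one segment. The rest of $\gamma$ is a finite union of arcs, each of which is a single orbit.
\end{proof}

\section{Wild systems and flag type}

We now construct wild systems in every degree. The idea is that a slow rotation is harmless when it is tied to a hyperbolic motion, whereas the same rotation on its own destroys every invariant cone. The first lemma is uniform in the dimension, which will matter in Section 5.

\begin{lemma}\label{ball}
There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Let $d\geq3$, let $N$ be a matrix of size $d-2$ with $\|N\|\leq5$ and $\langle z,Nz\rangle\leq0$ for all $z$, and put
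\[
A_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus N,\qquad
B_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\oplus0 .
\]
If $\|A-A_0\|\leq\varepsilon_0$ and $\|B-B_0\|\leq\varepsilon_0$, then $(A,B)$ has an invariant cone in $\R^d$.
\end{lemma}

\begin{proof}
For $\lambda\in\{1,-1,0\}$ let $\Pi_\lambda$ and $\Pi^0_\lambda$ be the Riesz projections of $B$ and $B_0$ for the circle $|\zeta-\lambda|=1/3$. Since $B_0$ is symmetric, they differ by $O(\varepsilon_0)$ with an absolute constant. Hence $\sum\Pi_\lambda\Pi_\lambda^0=I+O(\varepsilon_0)$, and this matrix conjugates $B$ to block diagonal form. After conjugating the pair, adding a scalar to $B$ and rescaling $B$, we may assume that
\[
B=\diag(1,-1)\oplus C,\qquad A=A_0+E,\qquad\|C\|,\|E\|\leq\eta:=1/21 .
\]
For $v=(x,y,z)$ with $x,y>0$ introduce coordinates $\rho>0$, $s\in\R$, $w\in\R^{d-2}$ by
\[
x=\rho e^s,\qquad y=\rho e^{-s},\qquad z=\rho e^{sC}w .
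\]
The flow of $B$ translates $s$ and fixes $\rho$ and $w$. So it preserves $\Omega=\{|w|<1\}$.

Consider $\dot v=Av$ at a point with $|w|\leq1$, and put $h=\cosh2s$. Then $|Ev|\leq2\eta\rho e^{|s|}$ and $e^{2|s|}\leq2h$. Therefore $\dot x/x$ and $\dot y/y$ differ from $e^{-2s}$ and $e^{2s}$ by at most $4\eta h$, which gives
\[
\dot\rho/\rho\geq(1-4\eta)h,\qquad|\dot s|\leq2h .
\]
Moreover,
\[
\dot w=-(\dot\rho/\rho)w-\dot s\,Cw+e^{-sC}Ne^{sC}w+\rho^{-1}e^{-sC}(Ev)_z .
\]
The last term has norm at most $4\eta h$. By convexity of the exponential,
\[
\|e^{-sC}Ne^{sC}-N\|\leq5(e^{2\eta|s|}-1)\leq10\eta h .
\]
So $\langle w,\dot w\rangle\leq-(1-20\eta)h<0$ when $|w|=1$.

A trajectory starting in $\Omega$ can therefore not leave through $|w|=1$. It cannot leave through $xy=0$ either, because $\rho$ increases. The closed convex hull of $\Omega$ is thus invariant, and it is a cone because it lies in $\{x\geq0\}$.
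\end{proof}

For the intermediate degrees we use the matrices
\[
R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
J=\begin{pmatrix}0&-1/2\\2&0\end{pmatrix}.
\]
We have $J^2=-I$, and $e^{\phi J}$ preserves the norm $|x|_*=(4x_1^2+x_2^2)^{1/2}$. In particular $\|e^{\phi J}\|\leq2$. Note that $4R+\phi J$ has nonzero imaginary eigenvalues for $\phi\geq0$, while $4R-5J$ has eigenvalues $\pm3$.

\begin{lemma}\label{middle}
Let $d\geq4$, let $D$ be an invertible diagonal matrix of size $d-4$, and put
\[
A_0=\begin{pmatrix}4R&I\\I&4R\end{pmatrix}\oplus D,\qquad
B=\begin{pmatrix}I+\omega J&0\\0&-I+\omega J\end{pmatrix}\oplus0 .
\]
If $\omega>0$ and $\|A-A_0\|$ are small enough, then $(A,B)$ has a trap.
\end{lemma}

\begin{proof}
The matrix $P(\phi)=(e^{-\phi J})^\top e^{-\phi J}$ is smooth and periodic in $\phi$, with $P(0)=I$ and $P(\phi)\geq I/4$. For $v=(x,y,z)$ with $x,y\in\R^2\setminus\{0\}$ define
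\[
s=\frac12\log\frac{|x|_*}{|y|_*},\qquad
F(v)=\langle x,P(\omega s)y\rangle+\frac12\langle z,D^{-1}z\rangle .
\]
Then $F$ extends continuously to $\R^d$ and is homogeneous of degree $2$. It is constant along the flow of $B$, since $e^{\tau B}$ changes $s$ to $s+\tau$.

Let $c$ denote constants independent of $v$ and of $\omega\leq1$. We have $|x||y||\nabla s|\leq c|v|$, hence $|\nabla F|\leq c|v|$. From $2|x|_*|y|_*\cosh2s=|x|_*^2+|y|_*^2$ we get $|x||y||s|\leq c|v|^2$. With $P$ and $P'$ evaluated at $\omega s$,
\begin{align*}
\langle\nabla F,A_0v\rangle={}&\langle x,Px\rangle+\langle y,Py\rangle+|z|^2\\
&+4\langle x,(PR-RP)y\rangle+\omega\langle\nabla s,A_0v\rangle\langle x,P'y\rangle .
\end{align*}
Since $\|PR-RP\|\leq2\|P-I\|\leq c\omega|s|$, it follows that
\[
\langle\nabla F,Av\rangle\geq\left(\tfrac14-c\omega-c\|A-A_0\|\right)|v|^2\geq0 .
\]
By analyticity, a trajectory of $A$ starting with $x,y\neq0$ meets $\{x=0\}\cup\{y=0\}$ only at isolated times. So $F$ is nondecreasing along it, and by continuity along every trajectory of $A$. As $F$ takes both signs, $\{v\neq0;\ F(v)\geq0\}$ is a trap.
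\end{proof}

This brings us to our first main result.

\begin{theorem}\label{main1}
Let $d\geq4$ and $1\leq k\leq d-1$. There are rational $A,B\in\mathfrak{sl}(d,\R)$ such that (\ref{sys}) is wild and $\Theta(S)=\{k\}$. Both properties persist under small perturbations of $A$. If $k\in\{1,d-1\}$, they persist under small perturbations of the pair $(A,B)$.
\end{theorem}

\begin{proof}
For $k\leq d-2$ we first find $A_0$ and a rational $B=H+K$ such that:
\begin{itemize}
\item[(a)] $(A,B)$ has a certificate for all $A$ near $A_0$;
\item[(b)] for each $j\in\{1,\ldots,d-1\}\setminus\{k\}$, some $A_0+u_jB$ rotates at $j$;
\item[(c)] for some $Y\in\mathrm{span}(H,K)$, the matrix $A_0+Y$ is diagonalizable over $\R$ and has an eigenvalue $\lambda_k=\lambda_{k+1}$ of multiplicity exactly two.
\end{itemize}

\textbf{Case 1:} $k=1$. Take a rational $\omega\in(0,\varepsilon_0/d)$. Let $A_0$ be as in Lemma \ref{ball} with $N=(-2I+4R)\oplus0$, and let
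\[
B=\diag(1,-1)\oplus\omega J\oplus\diag(-\omega,-2\omega,\ldots,-(d-4)\omega).
\]
That lemma gives (a). For $u\geq0$ the eigenvalues of $A_0+uB$ are a non-real pair with real part $-2$, the number $\sqrt{1+u^2}$, and the $d-3$ numbers
\[
-\sqrt{1+u^2},\ -u\omega,\ \ldots,\ -(d-4)u\omega .
\]
These $d-3$ numbers start above $-2$ and cross it at distinct values of $u$. So $A_0+uB$ rotates successively at $d-1,d-2,\ldots,2$, which is (b). For (c) take $Y=-(5/\omega)K$. The eigenvalues of $A_0+Y$ are $1,1,-1,-5$ and $d-4$ zeros.

\textbf{Case 2:} $2\leq k\leq d-2$. Take $A_0$ and $B$ from Lemma \ref{middle}, with $\omega$ small and rational and
\[
D=\diag(2,\ldots,k-1)\oplus\diag(-2,\ldots,-(d-k-1)),
\]
where either block may be empty. That lemma gives (a). For $u\geq0$ the eigenvalues of $A_0+uB$ are those of $D$ and two non-real pairs with real parts $\pm\sqrt{1+u^2}$. Choose $u$ with $\sqrt{1+u^2}=l+\frac12$ for an integer $l\geq1$. Then $A_0+uB$ rotates at $k-l$ if $l\leq k-1$, and at $k+l$ if $l\leq d-k-1$. This is (b). For (c) take $Y=\sqrt8\,H-(5/\omega)K$. The eigenvalues of $A_0+Y$ are $6,0,0,-6$ and those of $D$, and exactly $k-1$ of them are positive.

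In both cases, let $E$ act as $R$ in some basis of the double eigenspace in (c), and as zero on the other eigenspaces. Then $A_0+\delta E+Y$ rotates at $k$ for $\delta\neq0$. Fix a small $\delta$. For all $A$ near $A_0+\delta E$, the system has a certificate, $A+u_jB$ rotates at $j$ for $j\neq k$, and $A+Y$ rotates at $k$. By Lemma \ref{rank} we can choose such an $A$ rational and satisfying the rank condition.

The system is then uncontrollable, and $\Theta(S)=\{k\}$ by (P1) and Lemma \ref{rot}. The same lemma excludes, in every degree, a pointed generating cone $W$ with $A,\pm H,\pm K\in\cL(W)$. By Proposition \ref{tame} the system is wild.

All the conditions used are open in $A$. In Case 1 they are open in $(A,B)$, because Lemma \ref{ball} allows $B$ to vary, and $H$ and $K$ depend continuously on a matrix with simple spectrum. Finally, duality turns these conditions for $k=1$ into the same conditions for $k=d-1$.
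\end{proof}

\section{Invariant cones of Gaussian systems}

In this section $A$ and $B$ are independent Gaussian matrices. Almost surely the rank condition holds, $B$ has simple spectrum, non-conjugate eigenvalues have different real parts, and the positive imaginary parts are rationally independent. In particular $e^{\R K}$ is dense in $T$. Write $\R^d=\bigoplus V_i$ for the eigenlines and eigenplanes of $B$, ordered by decreasing real part.

Call a cone \textbf{adapted} if it is pointed, generating and invariant under $e^{\R H}$ and $T$. Let $\mathcal E_k$ be the event that $A\in\cL(W)$ for some adapted cone $W\subset\bigwedge^k\R^d$. By Proposition \ref{tame}, a tame certificate implies some $\mathcal E_k$. By duality $\mathbb P(\mathcal E_k)=\mathbb P(\mathcal E_{d-k})$, so we assume $k\leq d/2$.

We start with a deterministic lemma that lowers the degree of a cone. Let $V$ have basis $e_1,\ldots,e_n$ and put $V'=\langle e_2,\ldots,e_{n-1}\rangle$. For a matrix $X$ on $V$ define matrices on $V'$ by
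\[
X'=(X_{ij})_{1<i,j<n},\qquad
\widehat X=\left(X_{ij}-\frac{X_{i1}X_{nj}}{X_{n1}}\right)_{1<i,j<n}\quad(\text{if }X_{n1}\neq0).
\]

\begin{lemma}\label{lower}
Let $2\leq l\leq n-2$, and let $W\subset\bigwedge^lV$ be a pointed generating cone such that $\alpha E_{1n},\beta E_{n1}\in\cL(W)$ for some $\alpha,\beta\neq0$. Then there is a pointed generating cone $W'\subset\bigwedge^{l-1}V'$ such that, for every $X\in\cL(W)$, we have $X'\in\cL(W')$ and, if $X_{n1}\neq0$, also $\widehat X\in\cL(W')$.
\end{lemma}

\begin{proof}
Write $w=w_0+e_1\wedge w_1+e_n\wedge w_n+e_1\wedge e_n\wedge w_{1n}$, with $w_0,w_1,w_n,w_{1n}$ in the exterior algebra of $V'$. The two given matrices act by
\[
w\mapsto\alpha\,e_1\wedge w_n,\qquad w\mapsto\beta\,e_n\wedge w_1 .
\]
Each of these operators $N$ has square zero, so $N=\lim_{t\to\infty}t^{-1}e^{tN}$ preserves $W$. The square of their product is a positive multiple of $w\mapsto e_1\wedge w_1$, so this projection preserves $W$. Hence
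\[
W':=\{w'\in\textstyle\bigwedge^{l-1}V';\ e_1\wedge w'\in W\}=\{w_1;\ w\in W\}
\]
is a pointed generating cone, and $\alpha w_n\in W'$ for all $w\in W$.

Let $g=e^{tX}$ with $t>0$ small. The map $w'\mapsto(g(e_1\wedge w'))_1$ preserves $W'$ and equals $I+t(X_{11}I+X')+O(t^2)$. Replacing $t$ by $t/p$, taking the $p$-th power and letting $p\to\infty$, we obtain $X'\in\cL(W')$.

Now let $X_{n1}\neq0$, so that $g_{n1}\neq0$. For $y\in V'$ the vector $gy$ is congruent to $\widehat gy$ modulo $e_1$ and $ge_1$. Hence
\[
(g(e_1\wedge w'))_n=g_{n1}\,(\textstyle\bigwedge^{l-1}\widehat g)\,w' .
\]
So $\alpha g_{n1}\bigwedge^{l-1}\widehat g$ preserves $W'$. Since $\widehat g=I+t\widehat X+O(t^2)$ and $W'$ is pointed, $\alpha g_{n1}>0$ for small $t$. The same passage to the limit gives $\widehat X\in\cL(W')$.
\end{proof}

Let $\mathcal B_k$ be the event that the first $k-1$ and the last $k-1$ summands $V_i$ are lines. On $\mathcal B_k$ denote their sums by $V_+$ and $V_-$, and the sum of the remaining ones by $V_0$. We identify $V_0$ with
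\[
U=(V_+\oplus V_0)/V_+,
\]
and we give $U$ the \emph{quotient} Euclidean structure. The operator induced by $B$ on $U$ then has norm at most $\|B\|$. In block notation put
\[
Z=A_{00}-A_{0+}A_{-+}^{-1}A_{-0},
\]
which is almost surely defined. For $k=1$ we have $U=\R^d$ and $Z=A$.

\begin{proposition}\label{reduce}
Almost surely on $\mathcal E_k$, the event $\mathcal B_k$ holds and there is an adapted cone $W_1\subset U$ with $Z\in\cL(W_1)$. Moreover, given $B\in\mathcal B_k$, the operator $Z$ almost surely has simple spectrum, and its law is invariant under conjugation by the orthogonal group of $U$.
\end{proposition}

\begin{proof}
For $i\neq j$ the $T$-module $\mathrm{Hom}(V_j,V_i)$ is irreducible or a sum of two inequivalent irreducibles. So almost surely it is spanned by the $T$-orbit of the block $A_{ij}$. Almost surely, too, all minors of $A$ are nonzero in a basis that depends only on $B$ and is compatible with the $V_i$.

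Let $V=V_a\oplus\cdots\oplus V_b$ have dimension at least $2l\geq4$. Let $W\subset\bigwedge^lV$ be an adapted cone such that $\cL(W)$ contains the principal submatrix $A_V$ of $A$. As in Jurdjevic and Kupka \cite{JK}, the normalized limits of $e^{sH}A_Ve^{-sH}$ for $s\to\pm\infty$ show that $A_{ab},A_{ba}\in\cL(W)$.

Suppose that $V_a$ or $V_b$ is a plane. Then an element of $T$ sends $A_{ab}$ to $-A_{ab}$, so $\mathrm{Hom}(V_b,V_a)\subset\cL(W)$. A rank one element $N$ of this space acts on $\bigwedge^lV$ as a nonzero operator of square zero. Thus $w+\R Nw\subset W$ for all $w\in W$, which is impossible for a pointed generating cone.

Hence $V_a$ and $V_b$ are lines, and Lemma \ref{lower} applies. The new cone is adapted, as we see by taking for $X$ the matrices $\pm H$ and the elements of the Lie algebra of $T$. Start with $V=\R^d$ and $l=k$, and repeat this step $k-1$ times. The operation $X\mapsto X'$ supplies the submatrix $A_V$ needed at each step. The iterated operation $X\mapsto\widehat X$ is Gaussian elimination with nonzero pivots, and it turns $A$ into $Z$. This proves the first assertion.

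Given $B$ and the other blocks, $A_{00}$ has a density, so $Z$ has simple spectrum almost surely. Finally, each class in $U$ has a unique representative $y$ with $Ay\in V_+\oplus V_0$, and $Z[y]=[Ay]$. This description involves only $V_+$ and $V_+\oplus V_0$. Every orthogonal map of $U$ is induced by an orthogonal map of $\R^d$ preserving these two spaces, and conjugation by the latter preserves the law of $A$.
\end{proof}

For an eigenvalue $z_j\in\sqrt d\,\mathcal D$ of $B$, choose an eigenvector $a_j+ib_j$ with $a_j,b_j\in U$. Let $a_j^*,b_j^*$ be the dual linear forms on $U$ that vanish on the other summands. For $f,v\in U$ put
\[
c_j=\big(\langle f,a_j\rangle+i\langle f,b_j\rangle\big)\big(a_j^*(v)-ib_j^*(v)\big).
\]
An adapted cone forces these numbers to be small.

\begin{lemma}\label{sum}
Let $\|B\|\leq M\sqrt d$, and let $v$ and $f$ be unit vectors in an adapted cone of $U$ and in its dual cone, respectively. Then $\sum_{z_j\in\sqrt d\,\mathcal D}|c_j|\leq C_M$, where $C_M$ depends only on $M$.
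\end{lemma}

\begin{proof}
Put $\zeta_j=z_j/\sqrt d$. For $\tau\in T$ and $s\geq0$ we have $\langle f,e^{sB/\sqrt d}\tau v\rangle\geq0$. The plane $V_j$ contributes $\mathrm{Re}(\tau_jc_je^{s\zeta_j})$ to this number, where $\tau_j$ is an arbitrary unit complex number. Make each of these contributions as negative as possible, and let $\tau$ be trivial on the other summands. Comparing with $\tau=I$, we get
\[
\sum_j|c_j|e^{s\,\mathrm{Re}\,\zeta_j}\big(1+\cos(\arg c_j+s\,\mathrm{Im}\,\zeta_j)\big)\leq\langle f,e^{sB/\sqrt d}v\rangle\leq e^{sM}.
\]
Add the cases $s=0$ and $s=1$. For $\frac12<y<1$ we have $\cos\theta+\cos(\theta+y)\geq-2\cos\frac14$. Therefore $e^{-1}(2-2\cos\frac14)\sum|c_j|\leq1+e^M$.
\end{proof}

Next we show that the eigenplanes of $B$ are far from orthogonal. The use of the Schur form for this purpose goes back to Chalker and Mehlig \cite{CM}. Here we need a superexponentially small failure probability.

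Put $m=\lfloor d/20\rfloor$. For a set $\cI$ of indices let $\Delta_\cI$ and $\Delta_\cI^*$ be the volumes of the parallelepipeds spanned by $(a_j,b_j)_{j\in\cI}$ and by $(a_j^*,b_j^*)_{j\in\cI}$.

\begin{lemma}\label{planes}
Fix $\kappa>1$ and $L>0$. For all large $d$ and each $k\leq d/2$, the following holds on $\mathcal B_k$ outside an event of probability at most $e^{-Ld}$. There is a set $\cI$ of $m$ indices with $z_j\in\sqrt d\,\mathcal D$ such that $\Delta_\cI\Delta_\cI^*\geq\kappa^{m/4}$.
\end{lemma}

\begin{proof}
By (G2) we may assume that there are at least $2m$ indices with $z_j\in\sqrt d\,\mathcal D$. Let $\cJ$ consist of the first $2m$ of them. For $\cI\subset\cJ$ write $\cI^c=\cJ\setminus\cI$, $V_\cI=\bigoplus_{j\in\cI}V_j$ and $\Phi(\cI)=\log\Delta_\cI$. For $|\cI|=m$ put
\[
\delta(\cI)=\sum_{j\in\cI^c}\big[\Phi(\cI\cup\{j\})-\Phi(\cI)\big]-\big[\Phi(\cJ)-\Phi(\cI)\big].
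\]
Thus $e^{\delta(\cI)}$ is the product of the areas of the pairs $(a_j,b_j)$, $j\in\cI^c$, divided by their joint volume, all computed in $\R^d/(V_+\oplus V_\cI)$. It does not depend on the bases chosen in the planes.

\textbf{Step 1:} \emph{with the required probability, $\delta(\cI)\geq\frac m4\log\kappa$ for all such $\cI$.} Fix the positions of $\cI$ inside $\cJ$. Apply (G3) with $V_+$ first, then $\cI$, then $\cI^c$, and then the rest. Renumber $\cI^c$ as $1,\ldots,m$, and let $Q$ be the corresponding $2m\times2m$ principal submatrix of the Schur form. Let $Q_j$ be its $j$-th diagonal block, $Y_j$ the part of $Q$ above that block, and $Q_{<j}$ the preceding principal submatrix.

In the quotient, the $j$-th plane is spanned by the columns of the matrix with successive blocks $X_j$, $I$, $0$, where
\[
\mathcal S_jX_j:=Q_{<j}X_j-X_jQ_j=-Y_j .
\]
These bases have joint volume $1$. Their areas are $\det(I+X_j^\top X_j)^{1/2}$, so
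\begin{equation}
\delta(\cI)\geq\sum_j\log\max(1,\|X_j\|_2). \label{defect}
\end{equation}
The eigenvalues of $\mathcal S_j$ include $z_i-z_j$ for $i<j$. By Schur's inequality,
\[
\|\mathcal S_j^{-1}\|_2^2\geq\Lambda_j:=\sum_{i<j}|z_i-z_j|^{-2}.
\]
Condition on all the diagonal blocks and on $Y_i$ for $i<j$. Then $Y_j$ is standard Gaussian, and hence
\begin{equation}
\mathbb P(\|X_j\|_2<\kappa)\leq e^{\kappa^2/2}\,\mathbb E\,e^{-\|X_j\|_2^2/2}
=\frac{e^{\kappa^2/2}}{\det(I+(\mathcal S_j\mathcal S_j^\top)^{-1})^{1/2}}
\leq\frac{e^{\kappa^2/2}}{\Lambda_j^{1/2}}. \label{small}
\end{equation}

We claim that any $n\geq2$ distinct points of the disc of radius $\sqrt d$ satisfy
\[
\sum_{i<j}|z_i-z_j|^{-2}\geq c\,n^2(\log n)/d
\]
with an absolute $c>0$. Cut the circumscribed square into $4^l$ equal squares, where $1\leq4^l\leq n/2$. By Cauchy--Schwarz, at least $n^2/4^{l+1}$ pairs lie in a common square. Count these pairs with weight $4^l$ and sum over $l$. Each pair receives total weight at most $11d/|z_i-z_j|^2$, which proves the claim.

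Apply the claim to the $\lceil m/2\rceil$ indices with smallest $\Lambda_j$. It follows that at least $m/2$ indices satisfy $\Lambda_j\geq c'\log d$, with an absolute $c'>0$. These indices depend only on the diagonal blocks. If $\delta(\cI)<\frac m4\log\kappa$, then by (\ref{defect}) at least $m/4$ of them have $\|X_j\|_2<\kappa$. Use (\ref{small}) successively, and take a union over the at most $2^m$ sets of such indices and the at most $4^m$ choices of $\cI$. For large $d$ the failure probability is at most
\[
8^m\left(\frac{e^{\kappa^2}}{c'\log d}\right)^{m/8}\leq\frac12e^{-Ld}.
\]

\textbf{Step 2:} \emph{choice of $\cI$.} Let $\varphi_i$ be the mean of $\Phi$ over the subsets of size $i$, so that $\varphi_0=0$. The increment $\Phi(\cI\cup\{j\})-\Phi(\cI)$ is the logarithm of an area modulo $V_\cI$, so it does not increase with $\cI$. Hence $\varphi_i$ is concave, and $m(\varphi_{m+1}-\varphi_m)\leq\varphi_m$. Averaging Step 1 over $\cI$ gives
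\[
\tfrac m4\log\kappa\leq m(\varphi_{m+1}-\varphi_m)-\varphi_{2m}+\varphi_m\leq2\varphi_m-\varphi_{2m}.
\]
So some $\cI$ of size $m$ has $\Delta_\cI\Delta_{\cI^c}/\Delta_\cJ\geq\kappa^{m/4}$.

The forms $a_j^*,b_j^*$, $j\in\cI$, vanish on $V_{\cI^c}$. They are dual to the vectors $a_j,b_j$, $j\in\cI$, whose volume modulo $V_{\cI^c}$ is $\Delta_\cJ/\Delta_{\cI^c}$. Therefore $\Delta_\cI^*\geq\Delta_{\cI^c}/\Delta_\cJ$, and the lemma follows.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{main2}
Consider the system given by the traceless parts of two independent Gaussian $d\times d$ matrices, $d\geq3$.
\begin{itemize}
\item[i)] It is uncontrollable with probability at least $e^{-C_0d}$, for an absolute constant $C_0$.
\item[ii)] For every $L>0$ and all large $d$, it has a tame certificate with probability at most $e^{-Ld}$.
\end{itemize}
Consequently, conditionally on being uncontrollable, the system is wild except with a probability that decays faster than every exponential in $d$.
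\end{theorem}

\begin{proof}
i) Take $A_0$ and $B_0$ from Lemma \ref{ball} with $N=0$, and put $r=3\sqrt d/\varepsilon_0$. For a symmetric Borel set $\mathcal K$, the standard Gaussian measure satisfies
\[
\gamma(\mathcal K+h)=e^{-|h|^2/2}\int_{\mathcal K}\cosh\langle h,x\rangle\,d\gamma(x)\geq e^{-|h|^2/2}\gamma(\mathcal K).
\]
By (G1), each of the independent events $\|A-rA_0\|\leq3\sqrt d$ and $\|B-rB_0\|\leq3\sqrt d$ thus has probability at least $\frac12e^{-r^2}$. When both hold, Lemma \ref{ball} applies to $(A/r,B/r)$, so the system has an invariant cone in $\R^d$.

ii) It suffices to bound $\mathbb P(\mathcal E_k)$ uniformly for $k\leq d/2$. Using (G1), fix $M$ with $\mathbb P(\|B\|>M\sqrt d)\leq e^{-Ld}$. Let $\kappa$ be a constant to be chosen. Condition on a matrix $B\in\mathcal B_k$ with $\|B\|\leq M\sqrt d$ that has a set $\cI$ as in Lemma \ref{planes}.

By Proposition \ref{reduce} and (P2), $\mathcal E_k$ requires $Z$ to have a real eigenvalue, so we condition on this too. Let $v$ and $f$ be unit right and left eigenvectors for the largest real eigenvalue, with random signs. By orthogonal invariance, each of them is uniform on the unit sphere of $U$. They need not be independent. On $\mathcal E_k$ they lie, up to sign, in $W_1$ and in its dual cone. Lemma \ref{sum} and the inequality of arithmetic and geometric means then give
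\begin{equation}
\prod_{j\in\cI}|c_j|\leq(C_M/m)^m. \label{prod}
\end{equation}

Let $\xi$ be a standard Gaussian vector in $U$, and put $\xi_j=(\langle\xi,a_j\rangle,\langle\xi,b_j\rangle)$ for $j\in\cI$. Let $\sigma_j$ be the area of $(a_j,b_j)$ modulo the preceding planes of $\cI$, so that $\prod\sigma_j=\Delta_\cI$. Given the preceding pairs, $\xi_j$ has density at most $1/(2\pi\sigma_j)$. So the conditional mean of $|\xi_j|^{-1}$ is at most
\[
\int_0^\infty\min\left(1,\frac1{2\sigma_jt^2}\right)dt=(2/\sigma_j)^{1/2}.
\]
The length and the direction of $\xi$ are independent, and $\mathbb E|\xi|^{-m}\geq d^{-m/2}$ by Jensen's inequality. Hence
\[
\mathbb E\prod_{j\in\cI}\big|\langle f,a_j\rangle+i\langle f,b_j\rangle\big|^{-1}\leq(2d)^{m/2}\Delta_\cI^{-1/2}.
\]
The same estimate holds for the factors containing $v$, with $\Delta^*_\cI$ in place of $\Delta_\cI$. By Cauchy--Schwarz,
\[
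\mathbb E\prod_{j\in\cI}|c_j|^{-1/2}\leq(2d)^{m/2}(\Delta_\cI\Delta_\cI^*)^{-1/4}\leq(2d)^{m/2}\kappa^{-m/16}.
\]
Since $d\leq40m$, Markov's inequality shows that (\ref{prod}) has probability at most $(80C_M)^{m/2}\kappa^{-m/16}$. Choose $\kappa$, depending only on $L$, so that this is at most $e^{-Ld}$.

Altogether $\mathbb P(\mathcal E_k)\leq3e^{-Ld}$, and a tame certificate exists with probability at most $3de^{-Ld}$. As $L$ is arbitrary, this proves ii).
\end{proof}

\section{Examples: symmetric systems}

Sachkov \cite{Sa} conjectured that, for symmetric $A$ and diagonal $B$ with distinct entries, the rank condition and the absence of invariant orthants imply controllability. A counterexample with $d=4$ is given in \cite[Section 6]{CCSV}. We show that orthants generically account for all semialgebraic certificates, but for a vanishing share of the uncontrollable symmetric Gaussian systems. The sign argument below is related to the description in \cite{WM} of the matrices preserving the positive orthant of $\bigwedge^k\R^d$.

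\begin{proposition}\label{orth}
Let $d\geq4$, and let $B=\diag(b_1,\ldots,b_d)$ be traceless with $b_1,\ldots,b_{d-1}$ rationally independent. Let all off-diagonal entries of $A$ be nonzero. Then there is a semialgebraic certificate if and only if the flow of $A$ or of $-A$ preserves an orthant of $\R^d$ in positive time.
\end{proposition}

\begin{proof}
The differences $b_i-b_j$, $i\neq j$, are distinct, so the rank condition holds as in Lemma \ref{rank}. Orthants are self-dual. So, by duality, an orthant preserved by $-A$ amounts to an invariant orthant in $\bigwedge^{d-1}\R^d$. This proves sufficiency.

Conversely, consider the positive diagonal matrices of determinant $1$ that stabilize the closure of a semialgebraic certificate. They form a semialgebraic subgroup containing $e^{\R B}$. No nonzero polynomial vanishes on the curve $(e^{sb_1},\ldots,e^{sb_{d-1}})$, so this subgroup has dimension $d-1$ and contains all such matrices. As in Proposition \ref{tame}, we obtain a pointed generating cone $W\subset\bigwedge^k\R^d$ such that $\cL(W)$ contains $A$ and all diagonal matrices. The projection onto each coordinate axis of $\bigwedge^k\R^d$ is a limit of operators induced by positive diagonal matrices. Hence $W$ is an orthant.

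Suppose that $2\leq k\leq d-2$. For distinct $i,j\leq4$ let $\chi_{ij}=-\chi_{ji}$ be the sign for which
\[
\chi_{ij}\,e_i\wedge e_j\wedge e_5\wedge\cdots\wedge e_{k+2}\in W.
\]
Invariance gives $a_{i4}\chi_{ij}\chi_{4j}>0$ for distinct $i,j\leq3$. Multiplying the inequalities for $(i,j)$ and $(j,i)$, we find that the three numbers $a_{i4}\chi_{4i}$ have pairwise opposite signs. This is absurd, so $k\in\{1,d-1\}$.
\end{proof}

\begin{example}
Let $d\geq4$, and let $A$ and $B$ be the symmetric parts of independent Gaussian matrices. In an orthonormal eigenbasis of $B$, Proposition \ref{orth} applies almost surely to the traceless parts. The signs of the entries $a_{ij}$, $i<j$, are independent and uniform. An orthant is preserved by $A$ or $-A$ exactly when $\mathrm{sgn}\,a_{ij}=\epsilon\,\epsilon_i\epsilon_j$ for some signs $\epsilon,\epsilon_1,\ldots,\epsilon_d$. There are $2^d$ such patterns, so
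\[
\mathbb P(\text{a semialgebraic certificate exists})=2^{-d(d-3)/2}.
\]
The matrices $A_0$ and $B_0$ in the proof of Theorem \ref{main2} i) are symmetric, so that proof still gives $\mathbb P(\text{uncontrollable})\geq e^{-C_0d}$. Hence, apart from a proportion at most $e^{C_0d}2^{-d(d-3)/2}$, the uncontrollable systems of this ensemble are counterexamples to Sachkov's conjecture and have no semialgebraic invariant cone in any degree $1\le k\le d-1$.
\end{example}

\end{document}
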